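# Stable Linear Separation, Mountain Passes and Local Hidden Convexity for Set-Valued Systems with Infinite-Dimensional Image

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a smooth objective on a closed and bounded subset of a Hilbert space, under a set-valued cone constraint in an arbitrary locally convex space. The constraint has convex values and is scalarly semicontinuous and bounded on one side. Without the constraint, the objective and its small smooth perturbations are assumed to be well posed. We prove that the duality gap vanishes for all right-hand sides and all such perturbations, if and only if no perturbed Lagrangian has a mountain pass between two lowest valleys. No compactness, interior or quasi-interior is needed. We deduce a local converse of the Lagrange duality theorem. Near an interior unconstrained minimizer, this stability yields one $C^{1,1}$ change of variables that makes the objective convex and continuous equality constraints affine. It also convexifies continuous inequality constraints having a solid cone and a Slater point. Neither differentiability of the constraints nor a closed range condition is assumed. Applications concern saddle points and pointwise constraints in Lebesgue spaces.

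## 1 Introduction

The image space analysis (for short, ISA) expresses optimality as the impossibility of a system, and certifies it by separating two sets [1]. When the image is infinite dimensional, the ordering cone often has empty interior. Li and Mastroeni [2] and Li and Yang [3] treated this case by means of the quasi-relative interior of Borwein and Lewis [4]. The necessary conditions in [3] assume that the system is convexlike, that is, that its extended image is convex. Section 5 of [3] also records a referee's question: how are linear separation and Lagrangian saddle points related to the Mountain Pass Theorem (for short, MPT) [5]?

Many nonconvex problems have a convex extended image. Some owe it to a quadratic structure [6]. Polyak [7] proved that a $C^{1,1}$ map between Hilbert spaces with surjective derivative sends small balls to convex sets, and derived a local duality theorem. Others are convex after a change of variables. This hidden convexity is a hypothesis in recent algorithms [8], and it motivated the theory of invex functions [9,10]. Boumal, Criscitiello and Rebjock [11] obtained global normal forms for a single smooth Polyak–Łojasiewicz function in finite dimensions. As to the MPT, Ricceri's minimax theorem [12] shows, under compactness assumptions, that a duality gap produces a Lagrangian with two global minimizers.

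These results give sufficient conditions for duality or for convexity. In this paper, we ask what duality forces on the constraints. We call duality *stable* if there is no gap for any right-hand side and any objective close to the given one in a $C^k$ norm. Stability under linear perturbations has been studied for convex programs [13]. Here no convexity of the program is assumed.

Under the standing assumptions of Sect. 2 and a well-posedness condition on the objective, we prove two main results.

- Duality is stable, if and only if no perturbed Lagrangian has a mountain pass between two lowest valleys (Theorem 3.1). This answers the question in [3] by an equivalence, for arbitrary closed convex cones.
- Near an interior unconstrained minimizer, stable duality forces the problem to be convex in $C^{1,1}$ coordinates (Theorem 5.2). The constraints may be continuous equations in any locally convex space, together with continuous inequalities having a solid cone and a Slater point. For smooth equations alone, the conclusion holds at every interior solution that belongs to a saddle point.

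For such constraints, hidden convexity is also sufficient for stable duality on small balls (Theorems 4.1 and 5.1). Thus, for equations, the surjectivity assumption of [7] can be relaxed exactly by composition with a linear operator. To our knowledge, the implications starting from stable duality are new even in finite dimensions.

The remaining sections are arranged as follows. Section 2 contains the setting and two lemmas. Section 3 relates linear separation to mountain passes, and Sect. 4 localizes this relation. The change of variables is constructed in Sect. 5. Section 6 is devoted to applications.

## 2 Preliminaries and ISA for Perturbed Systems

Let $X$ be a real Hilbert space and $K\subseteq X$ be nonempty, closed and bounded. Fix an open ball $B\supseteq K$, of diameter $\Delta$, and an integer $k\ge2$. Denote by $\mathcal C$ the space of $C^k$ functions $f:B\to\mathbb R$ with
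$$\|f\|:=\max_{0\le j\le k}\ \sup_{B}\|D^jf\|<\infty .$$
"For all $\tilde f$ near $f$" refers to a neighbourhood in $\mathcal C$. A map is $C^{1,1}$ if its derivative is Lipschitz. Given $x_1,x_2\in X$, we always write $m:=(x_1+x_2)/2$. We set $\inf\emptyset:=+\infty$.

Let $Z$ be a Hausdorff locally convex space, $D\subseteq Z$ a closed convex cone with positive polar $D^*$, and $H:K\rightrightarrows Z$ a mapping with nonempty values. Put
$$M(x):=H(x)-D,\qquad \ell_\theta(x):=-\sup_{z\in H(x)}\langle\theta,z\rangle\quad(\theta\in D^*).$$
**Throughout, we assume** that each $M(x)$ is closed and convex, and that each $\ell_\theta$ is lower semicontinuous (for short, lsc) and bounded below on $K$. This holds if $H$ is upper semicontinuous with compact convex values and bounded range. The function $\theta\mapsto\ell_\theta(x)$ is concave and positively homogeneous, and
$$y\in M(x)\iff \ell_\theta(x)+\langle\theta,y\rangle\le0\quad\forall\theta\in D^*. \tag{1}$$

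For $f\in\mathcal C$ and $(u,y)\in\mathbb R\times Z$, consider the system
$$f(x)\le u,\qquad (H(x)-y)\cap D\ne\emptyset,\qquad x\in K. \tag{2}$$
Its *extended image* $\mathcal E_f$ is the set of $(u,y)$ for which (2) is possible. Its *Lagrangians* are the functions $f+\ell_\theta$ on $K$, as in [3] up to constants. The primal and dual values are
$$p_f(y):=\inf\{f(x):x\in K,\ y\in M(x)\},\qquad d_f(y):=\sup_{\theta\in D^*}\Big[\langle\theta,y\rangle+\inf_K(f+\ell_\theta)\Big].$$
By (1), $d_f\le p_f$.

**Definition 2.1** Duality is *stable at $f$ on $K$*, if $p_{\tilde f}=d_{\tilde f}$ on $Z$ for all $\tilde f$ near $f$.

Infeasible right-hand sides are included in this definition, since the purpose of separation is to certify impossibility.

**Definition 2.2** Let $L:K\to\mathbb R$ be bounded below.

(i) $L$ has a *ground pass*, if there are a unit vector $e$ and reals $s_1<s_2$ such that the sets
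$$K_1:=\{x\in K:\langle e,x\rangle<s_1\},\quad K_2:=\{x\in K:\langle e,x\rangle>s_2\},\quad K_0:=K\setminus(K_1\cup K_2)$$
satisfy $\inf_{K_1}L=\inf_{K_2}L<\inf_{K_0}L$.

(ii) $L$ has *growth* $c>0$, if $L(x_1)+L(x_2)\ge2\inf_KL+c\|x_1-x_2\|^2$ for all $x_1,x_2\in K$.

A ground pass is the geometric hypothesis of the MPT, with both valleys at the lowest level. If an lsc function $L$ has growth $c$, then its minimizing sequences are Cauchy. Hence it has a minimizer $\bar x$, and $L(x)\ge L(\bar x)+c\|x-\bar x\|^2$ on $K$.

The first lemma is a variant of the known principle that uniqueness or well-posedness of minimizers implies a minimax equality (see [12,14]).

**Lemma 2.1** *Let $\Lambda$ be a nonempty convex set and $\mathcal L:K\times\Lambda\to\mathbb R$ be concave in the second variable. Assume that all $\mathcal L(\cdot,\lambda)$ are lsc, bounded below and have the same growth $c$. If $d:=\sup_\Lambda\inf_K\mathcal L<\infty$, then there is $\bar x\in K$ with $\mathcal L(\bar x,\lambda)\le d$ for all $\lambda\in\Lambda$.*

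*Proof* Let $x(\lambda)$ minimize $\mathcal L(\cdot,\lambda)$. Choose $\lambda_n$ with $d_n:=\min_K\mathcal L(\cdot,\lambda_n)\to d$, and put $x_n:=x(\lambda_n)$. For $\lambda\in\Lambda$, $t\in\,]0,1[$ and $z:=x((1-t)\lambda_n+t\lambda)$, concavity gives
$$d\ge(1-t)\big(d_n+c\|z-x_n\|^2\big)+t\mathcal L(z,\lambda). \tag{3}$$
Taking $t=1/2$ and $\lambda=\lambda_j$ yields $d\ge(d_n+d_j)/2+c\|x_n-x_j\|^2/4$. So $x_n$ converges to some $\bar x\in K$.

Now fix $\lambda$, and choose $t_n\to0$ in $]0,1[$ with $(d-d_n)/t_n\to0$. Let $z_n$ be the corresponding points in (3). Since $\mathcal L(\cdot,\lambda)$ is bounded below, $z_n-x_n\to0$. Moreover, $\mathcal L(z_n,\lambda)\le d_n+(d-d_n)/t_n\to d$. Lower semicontinuity gives the conclusion. □

**Lemma 2.2** *Let $J$ be an open interval, $\varepsilon>0$ and $\alpha,\beta:J\to\mathbb R\cup\{+\infty\}$. Assume that $u_s:=\min\{\alpha,\beta+s\}$ is finite and convex for all $|s|\le\varepsilon$. Then, the truncation $\omega$ of $\alpha-\beta$ to $[-\varepsilon,\varepsilon]$ is constant.*

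*Proof* We have $\omega=u_\varepsilon-u_{-\varepsilon}-\varepsilon$, so $\omega$ is locally Lipschitz. On the open set $J':=\{|\omega|<\varepsilon\}$, the functions $\alpha=u_\varepsilon$ and $\beta=u_{-\varepsilon}+\varepsilon$ are differentiable almost everywhere.

Let $b\in J'$ be a point where both are differentiable, and put $s:=\omega(b)$. A supporting line of $u_s$ at $b$ supports both $\alpha$ and $\beta+s$ there. Hence $\omega'(b)=0$. Thus $\omega$ is locally constant on $J'$. Since $\omega$ is continuous and equals $\pm\varepsilon$ outside $J'$, it is constant on $J$. □

## 3 Stable Linear Separation and Mountain Passes

In this section, we characterize stable duality. If $H$ is constant, duality holds for every objective and says nothing about it. We therefore impose a condition on the unconstrained objective:

**(W)** For all $\tilde f$ near $f$, every minimizing sequence of $\tilde f$ on $K$ converges.

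It holds, for instance, if $K$ is convex and $D^2f\succeq\mu I$ on $K$ for some $\mu>0$.

**Theorem 3.1** *Let $f\in\mathcal C$ satisfy* (W). *Then, the following statements are equivalent:*

(i) *Duality is stable at $f$ on $K$;*

(ii) *$\operatorname{cl}\mathcal E_{\tilde f}$ is convex for all $\tilde f$ near $f$;*

(iii) *For all $\tilde f$ near $f$, no Lagrangian $\tilde f+\ell_\theta$, $\theta\in D^*$, has a ground pass;*

(iv) *There is $c>0$ such that, for all $\tilde f$ near $f$, every Lagrangian $\tilde f+\ell_\theta$ has growth $c$;*

(v) *There is $\delta>0$ such that, for all $x_i\in K$ and $y_i\in M(x_i)$, $i=1,2$, some $x\in K$ satisfies*
$$\frac{y_1+y_2}2\in M(x),\qquad f(x)+\delta\|x-m\|\le\frac{f(x_1)+f(x_2)}2-\delta\|x_1-x_2\|^2. \tag{4}$$

*In this case, for all $\tilde f$ near $f$, the value $p_{\tilde f}(y)$ is attained whenever it is finite. Moreover, system* (2) *with objective $\tilde f$ is impossible, if and only if*
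$$\langle\theta,y\rangle+\inf_K(\tilde f+\ell_\theta)>u\quad\text{for some }\theta\in D^*. \tag{5}$$

*Proof* (i)⇒(ii). We have $\mathcal E_{\tilde f}\subseteq\operatorname{epi}p_{\tilde f}\subseteq\operatorname{cl}\mathcal E_{\tilde f}$, and $p_{\tilde f}=d_{\tilde f}$ is convex.

(ii)⇒(iii). Conditions (W) and (ii) persist near $f$. So it suffices to exclude a ground pass of $L:=f+\ell$, where $\ell:=\ell_\theta$. Suppose that there is one, with sets $K_0,K_1,K_2$. Put $\nu:=\inf_KL$, and choose $\gamma>0$ with $L\ge\nu+2\gamma$ on $K_0$.

For $\tilde f$ near $f$, apply the map $(u,y)\mapsto(u,-\langle\theta,y\rangle)$ to $\mathcal E_{\tilde f}$ and add $\mathbb R^2_+$. This shows that $(\tilde f,\ell)(K)+\mathbb R^2_+$ has convex closure. Consequently, the function
$$b\mapsto\inf\{\tilde f(x):x\in K,\ \ell(x)<b\} \tag{6}$$
is convex. Denote it by $w$ when $\tilde f=f$, and define $w_j$ in the same way with $K_j$ in place of $K$. Then
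$$w_1(b),\,w_2(b)\ge\nu-b,\qquad w_0(b)\ge\nu+2\gamma-b. \tag{7}$$
For $j=1,2$, take a minimizing sequence of $L$ in $K_j$. As $f$ is bounded, we may assume that $\ell$ converges along it to some $b_j$. Hence
$$w_j(b)\le\nu-b_j\quad\text{for } b>b_j. \tag{8}$$
The convex function $w$ is finite exactly on $]\inf_K\ell,+\infty[$. So $J:=\{b:w(b)+b<\nu+\gamma\}$ is an open interval. By (8), it contains $]b_j,b_j+\gamma[$ for $j=1,2$.

We now perturb the objective in one valley. Let $\chi$ be a smooth function of $\langle e,x\rangle$ equal to $0$ on $K_1$ and to $1$ on $K_2$. Put $f_{s,t}:=f+\chi\cdot(s+tf)$. Choose $\varepsilon\in\,]0,1[$ such that, for $|s|,|t|\le\varepsilon$, the function (6) associated with $f_{s,t}$ is convex and $|f_{s,t}-f|\le\gamma/2$ on $K$.

For $b\in J$, the infimum in (6) taken over $K_1\cup K_2$ is less than $\nu+3\gamma/2-b$. By (7), the infimum over $K_0$ is at least this number. Therefore
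$$\min\{w_1,\ (1+t)w_2+s\}\quad\text{is finite and convex on }J\text{ for }|s|,|t|\le\varepsilon.$$

Apply Lemma 2.2 with $t=0$. By (7) and (8), letting $b\downarrow b_1$ shows that the constant $\omega$ is nonpositive, and letting $b\downarrow b_2$ shows that it is nonnegative. Thus $w_1=w_2=w$ on $J$.

Apply the lemma again, with $t>0$ so small that $t\sup_K|f|<\varepsilon$. It follows that $-tw$ is constant on $J$. Being convex and nonincreasing, $w$ is then constant to the right of $J$ as well. Its value on $J$ is therefore $\lim_{b\to\infty}w(b)=\inf_Kf$. Hence both $K_1$ and $K_2$ contain minimizing sequences of $f$ on $K$. Alternating them contradicts (W).

(iii)⇒(iv). Let (iii) hold for $\|\tilde f-f\|<2\varepsilon$. Choose $c>0$ so small that every function
$$q_s:=-4c\tau^2+s\tau,\qquad\tau(x):=\langle e,x-z\rangle,\quad\|e\|=1,\ z\in B,\ |s|\le4c\Delta,$$
has norm less than $\varepsilon$. Let $\|\tilde f-f\|<\varepsilon$, $L:=\tilde f+\ell_\theta$ and $\nu:=\inf_KL$. Suppose that growth $c$ fails at $x_1,x_2$. Put $r:=\|x_1-x_2\|/2>0$, $e:=(x_2-x_1)/(2r)$ and $z:=m$. Then $L(x_i)<\nu+4cr^2$, so
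$$(L+q_s)(x_1)<\nu-sr,\qquad(L+q_s)(x_2)<\nu+sr. \tag{9}$$

Let $\nu_1(s)$ and $\nu_2(s)$ be the infima of $L+q_s$ on $K\cap\{\tau\le0\}$ and $K\cap\{\tau\ge0\}$. They are continuous in $s$. For $s=4c\Delta$, we have $q_s\ge0$ on the second set, so $\nu_1(s)<\nu\le\nu_2(s)$. For $s=-4c\Delta$, the roles are reversed. Hence $\nu_1(s)=\nu_2(s)$ for some $s$, and by (9) this value is less than $\nu$.

On the slab $\{|\tau|\le\eta\}$, we have $L+q_s\ge\nu-4c\eta^2-|s|\eta$. For small $\eta>0$, this exhibits a ground pass of $L+q_s$, a contradiction.

(iv)⇒(v). Fix $x_i,y_i$ and put $y:=(y_1+y_2)/2$. For $\theta\in D^*$ and $\|a\|\le\delta(1+4\Delta)$, define
$$\mathcal L(x,\theta,a):=f(x)-4\delta\|x-m\|^2+\langle a,x-m\rangle+\ell_\theta(x)+\langle\theta,y\rangle .$$
If $\delta$ is small, independently of $x_i,y_i$, all these functions have growth $c$. Averaging their values at $x_1,x_2$ and using (1), we see that $\sup\inf\mathcal L$ is at most the right-hand side of the inequality in (4).

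Lemma 2.1 provides $x\in K$ at which $\mathcal L(x,\theta,a)$ has this bound for all $(\theta,a)$. Homogeneity in $\theta$ and (1) give $y\in M(x)$. Taking $\theta=0$ and maximizing in $a$ gives the inequality in (4), because $\|x-m\|\le\Delta$.

(v)⇒(iv). Let $\tilde f=f+q$ with $\|q\|\le\delta$. For $x$ as in (4),
$$q(x)\le q(m)+\delta\|x-m\|\le\frac{q(x_1)+q(x_2)}2+\frac\delta8\|x_1-x_2\|^2+\delta\|x-m\|.$$
Given $\theta$ and $x_1\ne x_2$, choose $y_i\in H(x_i)$ with $-\langle\theta,y_i\rangle\le\ell_\theta(x_i)+\delta\|x_1-x_2\|^2/8$. By (1) and (4), the Lagrangian $L:=\tilde f+\ell_\theta$ satisfies
$$L(x)\le\frac{L(x_1)+L(x_2)}2-\frac\delta2\|x_1-x_2\|^2. \tag{10}$$
So $L$ has growth $\delta$.

(iv)⇒(i). If $d_{\tilde f}(y)=+\infty$, then $p_{\tilde f}(y)=+\infty$. Otherwise, apply Lemma 2.1 to $\tilde f(x)+\ell_\theta(x)+\langle\theta,y\rangle$. As above, it gives $\bar x$ with $y\in M(\bar x)$ and $\tilde f(\bar x)\le d_{\tilde f}(y)$. This proves (i) and the attainment. Hence (2) is impossible exactly when $d_{\tilde f}(y)>u$, which is (5). □

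**Remark 3.1** Statement (ii) holds whenever the convexlike assumption of [3] holds for all nearby objectives. Inequality (5) is a strict form of the regular linear separation of [3]. Statement (iv) is a global version, uniform in $\theta$, of the growth condition associated with tilt stability [15].

The next example shows that linear or quadratic perturbations would not suffice in (i).

**Example 3.1** Let $K:=[-1,1]$, $H(x):=\{x^2\}$ and $D:=\{0\}$. For $f(x)=\alpha x^2+\beta x$, the function $p_f(y)=\alpha y-|\beta|\sqrt y$ is continuous and convex on its domain $[0,1]$. So $p_f=d_f$ for every quadratic objective. However, for $f(x)=x^2$ and $\theta=2$, the Lagrangian $-x^2$ has a ground pass. By Theorem 3.1, arbitrarily small smooth perturbations of $x^2$ have a duality gap.

## 4 Local Conditions for Stable Linear Separation

In this section, we show that, on small balls, stable duality is a property of the constraint alone. Fix $\bar x\in\operatorname{int}K$, and let $U_\rho$ be the closed ball of centre $\bar x$ and radius $\rho$.

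**Definition 4.1** The constraint is *paraconvex at $\bar x$*, if there are $\kappa,\rho>0$ such that, for all $x_i\in U_\rho$ and $y_i\in M(x_i)$, some $x\in K$ satisfies
$$\frac{y_1+y_2}2\in M(x),\qquad\|x-m\|\le\kappa\|x_1-x_2\|^2. \tag{11}$$

This is a local midpoint form of the 2-paraconvexity of $M^{-1}$ in the sense of Rolewicz [16]. It is invariant under local $C^{1,1}$ diffeomorphisms, since these are bi-Lipschitz and preserve midpoints up to a quadratic error.

We always shrink $\rho$ so that $\kappa\rho\le1/20$. The parallelogram law gives $\|m-\bar x\|\le\rho-\|x_1-x_2\|^2/(8\rho)$. Hence the point in (11) satisfies
$$x\in U_\rho,\qquad\|x-x_i\|\le\tfrac35\|x_1-x_2\|\quad(i=1,2). \tag{12}$$

**Proposition 4.1** *Assume statement* (v) *of Theorem 3.1. Let $\bar x\in\operatorname{int}K$ minimize $L:=f+\ell_\theta$ on $K$. Suppose either that $\theta=0$, or that $H$ is single-valued and $\ell_\theta$ is $C^{1,1}$ near $\bar x$. Then, the constraint is paraconvex at $\bar x$, and $L$ is strongly convex near $\bar x$.*

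*Proof* In both cases, (v) holds with $L$ in place of $f$. In the second case, this is seen by applying (4) to the points $H(x_i)$ and using (1).

Choose $\rho$ such that $\nabla L$ is $C$-Lipschitz and $\|\nabla L\|\le\delta/2$ on $U_{2\rho}\subseteq K$. Then
$$L(m)-L(x)\le\tfrac\delta2\|x-m\|\qquad\forall m\in U_\rho,\ x\in K.$$
For $x\in U_{2\rho}$, this is the mean value inequality. For other $x$, use $L(m)-L(x)\le L(m)-L(\bar x)\le\delta\rho/2$.

Thus, for $x_1,x_2\in U_\rho$, the point given by (v) satisfies
$$\frac\delta2\|x-m\|+\delta\|x_1-x_2\|^2\le\frac{L(x_1)+L(x_2)}2-L(m)\le\frac C8\|x_1-x_2\|^2 .$$
Both assertions follow. □

**Theorem 4.1** *Let $f\in\mathcal C$ satisfy $\nabla f(\bar x)=0$ and $D^2f\succeq\mu I$ on $U_{\rho_0}\subseteq K$, where $\mu>0$. Then, the following statements are equivalent:*

(i) *Duality is stable at $f$ on $U_\rho$ for some $\rho\le\rho_0$;*

(ii) *For some $\rho\le\rho_0$ and all $\tilde f$ near $f$, every sublevel set in $U_\rho$ of every Lagrangian $\tilde f+\ell_\theta$ is empty or path-connected;*

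(iii) *The constraint is paraconvex at $\bar x$.*

*In this case,* (i) *and* (ii) *hold for all sufficiently small $\rho$.*

*Proof* Condition (W) holds on each $U_\rho$, $\rho\le\rho_0$. A ground pass disconnects a sublevel set, so Theorem 3.1 gives (ii)⇒(i). Theorem 3.1 and Proposition 4.1 give (i)⇒(iii).

Assume (iii). On $U_\rho$ we have $\|\nabla f\|\le\rho\|f\|$. So the point in (11) satisfies
$$f(x)+\delta\|x-m\|\le\frac{f(x_1)+f(x_2)}2-\Big(\frac\mu8-\kappa(\rho\|f\|+\delta)\Big)\|x_1-x_2\|^2 .$$
For small $\rho$ and $\delta$, this is (4) on $U_\rho$.

Let $\|\tilde f-f\|\le\delta$. By (10) and (12), for any two points of a sublevel set of $\tilde f+\ell_\theta$, there is a third point of that set within $3/5$ of their distance from each. Repeating this defines a Hölder map from the dyadic rationals of $[0,1]$ into the sublevel set. As the set is closed, the map extends to a path in it. This proves (ii). □

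Statement (ii) excludes mountain passes at every level, not only at the lowest one.

## 5 Hidden Convexity of Stably Separable Systems

In this section, we construct the change of variables. The inequality in the next lemma is a homogeneous form of Poliquin's primal lower nice property [17]. Its error term is proportional to $\|\xi\|$, and this is what replaces the closed range condition.

**Lemma 5.1** *Let $\kappa\rho\le1/20$, and let $\ell:U_\rho\to\mathbb R$ be continuous and bounded. Assume that, for all $x_1,x_2\in U_\rho$, there is $x$ with $\|x-m\|\le\kappa\|x_1-x_2\|^2$ and $2\ell(x)\le\ell(x_1)+\ell(x_2)$. Then, for each $x\in U_{\rho/2}$, there is $\xi\in X$ with $\|\xi\|\le5(\sup\ell-\inf\ell)/\rho$ and*
$$\ell(x')\ge\ell(x)+\langle\xi,x'-x\rangle-8\kappa\|\xi\|\,\|x'-x\|^2\qquad\forall x'\in U_\rho. \tag{13}$$

*Proof* First let $\xi$ be a proximal subgradient of $\ell$ at $x\in U_{3\rho/4}$. Put $R(x'):=\ell(x')-\ell(x)-\langle\xi,x'-x\rangle$. Since $\ell$ is bounded, there is a least finite $\omega\ge0$ with $R\ge-\omega\|\cdot-x\|^2$ on $U_\rho$.

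Given $x'\in U_\rho$, put $r:=\|x'-x\|$, and let $x''$ be the point associated with the pair $x,x'$. Then $R(x'')\le R(x')/2+\kappa\|\xi\|r^2$. By (12), $R(x'')\ge-\frac9{25}\omega r^2$. Hence $\omega\le\frac{18}{25}\omega+2\kappa\|\xi\|$, which gives (13). If $\xi\ne0$, taking $x'=x+\rho\xi/(4\|\xi\|)$ in (13) gives the bound on $\|\xi\|$.

Now let $x\in U_{\rho/2}$ be arbitrary. An lsc function on a Hilbert space has proximal subgradients on a dense subset of its domain [18, Chap. 1, Theorem 3.1]. So there are $x_n\to x$ with proximal subgradients $\xi_n$. These are bounded, and a subsequence converges weakly to some $\xi$. Passing to the limit in (13), with $\|\xi_n\|$ replaced by its bound, shows that $\xi$ is a proximal subgradient at $x$. The first part applies to it. □

For the next two theorems, let
$$Z=Z_1\times Z_2,\qquad D=\{0\}\times D_2,\qquad\operatorname{int}D_2\ne\emptyset,\qquad H(x)=\{(h(x),g(x))\}, \tag{14}$$
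where $h$ and $g$ are continuous. We call $\hat x\in K$ a *Slater point for $\bar x$*, if $h(\hat x)=h(\bar x)$ and $g(\hat x)-g(\bar x)\in\operatorname{int}D_2$. For equations alone, we take $Z_2=\{0\}$, and then $\bar x$ itself is a Slater point. A map into $Z_2$ is called concave, if its composition with each element of $D_2^*$ is concave.

**Theorem 5.1** *Assume* (14), *and assume that every neighbourhood of $\bar x\in\operatorname{int}K$ contains a Slater point for $\bar x$. Then, the following statements are equivalent:*

(i) *The constraint is paraconvex at $\bar x$;*

(ii) *There are a continuous linear operator $A:X\to Z_1$ and a $C^{1,1}$ diffeomorphism $\Theta$ from an open ball about $0$ onto a neighbourhood of $\bar x$, with $\Theta(0)=\bar x$ and $D\Theta(0)=I$, such that*
$$h(\Theta(z))=h(\bar x)+Az\quad\text{and}\quad g\circ\Theta\ \text{is concave}.$$

*Proof* (ii)⇒(i). In the new coordinates, the midpoint itself satisfies (11). The conclusion follows from the invariance of paraconvexity.

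(i)⇒(ii). *Step 1: smoothness of the scalarizations of $h$.* For $\lambda\in Z_1^*$, put $\varphi_\lambda:=\langle\lambda,h\rangle$. Lemma 5.1 applies to both $\varphi:=\varphi_\lambda$ and $-\varphi$, with $\kappa,\rho$ independent of $\lambda$. Adding the two inequalities (13) shows that the two vectors $\xi$ are opposite. Hence $\varphi$ is Fréchet differentiable at each $x\in U_{\rho/2}$, and
$$|R(x,x')|\le8\kappa\|\nabla\varphi(x)\|\,\|x'-x\|^2\qquad\forall x'\in U_\rho, \tag{15}$$
where $R(x,x'):=\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle$.

Let $x,x'\in U_{\rho/4}$ and $\|v\|=\|x'-x\|$. The identity
$$\langle\nabla\varphi(x')-\nabla\varphi(x),v\rangle=R(x,x'+v)-R(x,x')-R(x',x'+v)$$
and (15) give
$$\|\nabla\varphi(x')-\nabla\varphi(x)\|\le8\kappa\big(5\|\nabla\varphi(x)\|+\|\nabla\varphi(x')\|\big)\|x'-x\|.$$
Put $\xi_\lambda:=\nabla\varphi_\lambda(\bar x)$. When $x=\bar x$, we have $8\kappa\|x'-x\|\le1/10$. This yields the first of the following estimates on $U_{\rho/4}$, and the second then follows:
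$$\|\nabla\varphi_\lambda(x)\|\le2\|\xi_\lambda\|,\qquad\|\nabla\varphi_\lambda(x')-\nabla\varphi_\lambda(x)\|\le96\kappa\|\xi_\lambda\|\,\|x'-x\|. \tag{16}$$

*Step 2: linearization of $h$.* Let $N$ be the closure of the linear space $\{\xi_\lambda:\lambda\in Z_1^*\}$. Fix $x\in U_{\rho/4}$. By (16), the maps
$$\xi_\lambda\mapsto\varphi_\lambda(x)-\varphi_\lambda(\bar x),\qquad\xi_\lambda\mapsto\nabla\varphi_\lambda(x)$$
are well defined, linear and bounded. The first is represented by a vector $\Phi(x)\in N$. The second extends to an operator $T(x):N\to X$. By (15) and (16),
$$\|\Phi(x')-\Phi(x)-T(x)^*(x'-x)\|\le16\kappa\|x'-x\|^2,\qquad\|T(x')-T(x)\|\le96\kappa\|x'-x\|.$$
Thus $\Phi$ is $C^{1,1}$, and $D\Phi(\bar x)$ is the orthogonal projection $P$ onto $N$.

The map $\Psi(x):=\Phi(x)+(I-P)(x-\bar x)$ has derivative $I$ at $\bar x$. So it is a local $C^{1,1}$ diffeomorphism, and
$$\langle\lambda,h(\Psi^{-1}(z))-h(\bar x)\rangle=\langle\xi_\lambda,z\rangle\qquad\forall\lambda\in Z_1^* .$$
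Since $Z_1^*$ separates points, $h\circ\Psi^{-1}-h(\bar x)$ is the restriction of a linear operator $A$. It is continuous because $h$ is. If $Z_2=\{0\}$, take $\Theta:=\Psi^{-1}$.

*Step 3: convexification of $g$.* Assume $Z_2\ne\{0\}$. By invariance, we may use the coordinates of Step 2, so that $\bar x=0$ and $h=h(0)+A$. Fix $e\in\operatorname{int}D_2$, and put $\psi_\lambda:=-\langle\lambda,g\rangle$ for $\lambda\in\Lambda:=\{\lambda\in D_2^*:\langle\lambda,e\rangle=1\}$. Every nonzero element of $D_2^*$ is a positive multiple of an element of $\Lambda$.

All $\lambda\in\Lambda$ are bounded by $1$ on the neighbourhood $(e-D_2)\cap(D_2-e)$ of $0$. So the $\psi_\lambda$ are equicontinuous and have oscillation at most $2$ on a small ball $U_\rho$. By Lemma 5.1, there is $C>0$ such that, for each $\lambda\in\Lambda$ and $x\in U_{\rho/2}$, some $\xi$ satisfies
$$\|\xi\|\le C,\qquad\psi_\lambda(x')\ge\psi_\lambda(x)+\langle\xi,x'-x\rangle-C\|x'-x\|^2\quad\forall x'\in U_\rho. \tag{17}$$

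Take a Slater point $v_0\in U_\rho$. For some $\varepsilon>0$, we have $\psi_\lambda(v_0)\le\psi_\lambda(0)-\varepsilon$ for all $\lambda\in\Lambda$. Applying (11) and (12) repeatedly to the pairs $0,v_n$ gives points $v_n$ with
$$Av_n=0,\qquad\|v_n\|\le(3/5)^n\rho,\qquad\psi_\lambda(v_n)\le\psi_\lambda(0)-2^{-n}\varepsilon .$$
Since $(3/5)^2<1/2$, we can fix $v:=v_n$ with $C\|v\|^2\le2^{-n-1}\varepsilon$. Put $\gamma:=2^{-n-2}\varepsilon$. By (17) with $x'=v$ and by equicontinuity, $\langle\xi,v\rangle\le-\gamma$ for all $\lambda\in\Lambda$ and all $x$ in a neighbourhood of $0$.

Define $S(z):=z-(4C/\gamma)\|z\|^2v$. Then $AS=A$ and $DS(0)=I$. On a small ball, $S$ is a $2$-Lipschitz diffeomorphism with values in that neighbourhood. Moreover,
$$S(z')-S(z)=DS(z)(z'-z)-(4C/\gamma)\|z'-z\|^2v .$$
Substituting this into (17), with $x=S(z)$ and $x'=S(z')$, we obtain
$$\psi_\lambda(S(z'))\ge\psi_\lambda(S(z))+\langle DS(z)^*\xi,z'-z\rangle .$$
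So every $\psi_\lambda\circ S$ is convex. The map $\Theta:=\Psi^{-1}\circ S$ has the required properties. □

We can now prove the converse of the duality theorem.

**Theorem 5.2** *Assume* (14). *Let $f\in\mathcal C$ satisfy* (W), *and let duality be stable at $f$ on $K$. Let $\bar x\in\operatorname{int}K$ minimize $L:=f-\langle\bar\lambda,h\rangle$ on $K$, where $\bar\lambda\in Z_1^*$ and $\langle\bar\lambda,h\rangle$ is $C^{1,1}$ near $\bar x$ (for instance, $\bar\lambda=0$). Assume that $K$ contains a Slater point for $\bar x$. Then, there is a $C^{1,1}$ diffeomorphism $\Theta$ from a ball onto a neighbourhood of $\bar x$ such that*
$$f\circ\Theta\ \text{is strongly convex},\qquad h\circ\Theta\ \text{is affine},\qquad g\circ\Theta\ \text{is concave}.$$

*Proof* By Theorem 3.1 and Proposition 4.1, the constraint is paraconvex at $\bar x$ and $L$ is strongly convex near $\bar x$.

Let $\hat x$ be a Slater point. Applying (4) to $\bar x,\hat x$ and their images gives a Slater point $x$ with $L(x)-L(\bar x)\le(L(\hat x)-L(\bar x))/2$. By iteration and the growth of $L$, there are Slater points arbitrarily near $\bar x$. Theorem 5.1 therefore provides $\Theta$.

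Put $x_i:=\Theta(z_i)$. The point $\Theta((z_1+z_2)/2)$ differs from $m$ by $O(\|z_1-z_2\|^2)$. As $\nabla L(\bar x)=0$, the resulting change in $L$ is at most $\eta\|z_1-z_2\|^2$, where $\eta\to0$ as the ball shrinks. Since $L$ is strongly convex and $\Theta$ is bi-Lipschitz, $L\circ\Theta$ is strongly convex on a small ball. It differs from $f\circ\Theta$ by an affine function. □

**Remark 5.1** The representation $h=h(\bar x)+A\Psi$ is the range invariance condition that serves as a hypothesis in the regularization of nonlinear inverse problems [19]. Theorem 5.2 shows that stable duality implies it.

The following examples show that the Slater point cannot be dropped, and that $C^{1,1}$ cannot be improved to $C^2$.

**Example 5.1** Let $X:=\mathbb R^2$, $D:=\mathbb R_+$ and $g:=-\ell$, where $\ell(s,t):=\max\{0,|t|-(s^+)^2\}$. Put $\eta:=\|x_1-x_2\|^2/4$. Then $\ell(m)\le(\ell(x_1)+\ell(x_2))/2+\eta$. Moving $m$ towards the $s$-axis by $\min\{\ell(m),\eta\}$ lowers $\ell$ by that amount. Hence the constraint is paraconvex at $0$.

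Near $0$, the set of maximizers of $g$ has interior points but is not contained in the closure of its interior. This is impossible for a convex set. So not even a homeomorphism makes $g$ concave near $0$.

**Example 5.2** On $X:=l^2$, define
$$\Phi(x):=\Big(x_n+\frac{1-\cos nx_n}{2n^2}\Big)_n,\qquad A_0z:=(2^{-n}z_n)_n,\qquad h:=A_0\Phi .$$
Then $\Phi$ is a $C^{1,1}$ diffeomorphism, and $h:l^2\to l^2$ is $C^\infty$ with compact derivative. By Theorems 4.1 and 5.1, duality is stable on small balls about $0$, for objectives as in Theorem 4.1.

Suppose that $h\circ\Theta$ were affine for a local $C^2$ diffeomorphism $\Theta$ onto a neighbourhood of $0$. As $A_0$ is injective, $\Phi\circ\Theta$ would be affine, and $\Phi$ would be $C^2$ near $0$. But the second derivative of $\Phi$ in the direction $e_n$ is $e_n/2$ at $0$ and $-e_n/2$ at $\pi e_n/n$, a contradiction.

## 6 Some Applications

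In this section, we apply the preceding results to saddle points and to the positive cones of Lebesgue spaces.

### 6.1 Applications to Saddle Points

The generalized Slater condition of [3] asks the right-hand side to be a quasi-interior point of the image. For equations, if stable duality holds and saddle points persist under perturbation, this condition reduces to the classical regularity condition of Lyusternik.

**Theorem 6.1** *Let $Z$ be a Banach space, $D=\{0\}$ and $H=h$ be continuous. Let $f,\bar x$ be as in Theorem 4.1, and let duality be stable at $f$ on some $U_\rho$, $\rho\le\rho_0$. Assume that, for all small $a\in X$, the function*
$$(x,\theta)\mapsto f(x)+\langle a,x\rangle-\langle\theta,h(x)-h(\bar x)\rangle$$
*has a saddle point on $U_\rho\times Z^*$. Then, $h$ is $C^{1,1}$ near $\bar x$ and $Dh(\bar x)$ has closed range. If, in addition, $h(\bar x)$ is a quasi-interior point of $h(U_\rho)$, then $Dh(\bar x)$ is surjective.*

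*Proof* Take $\Theta$ and $A$ from Theorems 4.1 and 5.1. Then $h$ is $C^{1,1}$ near $\bar x$ and $A=Dh(\bar x)$. Let $a\in(\ker A)^\perp$.

A solution $x$ of $h(x)=h(\bar x)$ near $\bar x$ has the form $\Theta(z)$ with $z\in\ker A$, and $x-\bar x=z+O(\|z\|^2)$. Hence $|\langle a,x-\bar x\rangle|\le C\|a\|\,\|x-\bar x\|^2$. After enlarging $C$, this also holds for the solutions outside that neighbourhood. So, for small $a$, the point $\bar x$ is the unique minimizer of $f+\langle a,\cdot\rangle$ among the solutions in $U_\rho$.

The saddle point therefore has the form $(\bar x,\theta)$, which gives $a=A^*\theta$. Thus the range of $A^*$ is $(\ker A)^\perp$. By the closed range theorem, $A$ has closed range.

Now let $x\in U_\rho$. Since $\mathcal E_f$ is convex, for $t\in\,]0,1[$ there are $x_t\in U_\rho$ with
$$h(x_t)=(1-t)h(\bar x)+th(x),\qquad f(x_t)\le(1-t)f(\bar x)+tf(x).$$
Then $x_t\to\bar x$ as $t\to0$, so $h(x)-h(\bar x)\in A(X)$. If $h(\bar x)$ is a quasi-interior point, the closed subspace $A(X)$ is dense, and hence equals $Z$. □

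### 6.2 Applications to Generic Duality Gaps and Pointwise Constraints

Let $\mathcal O$ be the open set of $f\in\mathcal C$ that are strongly convex on $B$ and have their minimizer in $\operatorname{int}K$.

**Theorem 6.2** *Assume that the constraint is paraconvex at no point of $\operatorname{int}K$. Then, the objectives $f$ for which $\operatorname{cl}\mathcal E_f$ is not convex form an open and dense subset of $\mathcal O$. Each of them has a duality gap for some right-hand side, which may be infeasible.*

*Proof* Convexity of $\operatorname{cl}\mathcal E_f$ is preserved under uniform limits of $f$, so the set is open. If its complement had an interior point $f\in\mathcal O$, then (W) and Theorem 3.1 (ii) would hold at $f$. Proposition 4.1 would give a point of paraconvexity, a contradiction. The last assertion follows from the proof of (i)⇒(ii) in Theorem 3.1. □

**Proposition 6.1** *Let $X:=L^2([0,1],\mathbb R^n)$, $Z:=L^1([0,1],\mathbb R^l)$, and let $D$ be the positive cone of $Z$. Let $H(x):=\{\phi\circ x\}$, where $\phi:\mathbb R^n\to\mathbb R^l$ is continuous and $|\phi(s)|\le C(1+|s|^2)$. Then, the constraint is paraconvex at a point $\bar x\in\operatorname{int}K$, if and only if every component of $\phi$ is concave.*

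*Proof* Sufficiency is clear. For necessity, fix $s_1,s_2\in\mathbb R^n$ with midpoint $s$. Let $x_i$ equal $s_i$ on $[0,\varepsilon]$ and $\bar x$ elsewhere. Then $x_i\to\bar x$ as $\varepsilon\to0$, and $\|x_1-x_2\|^2=\varepsilon|s_1-s_2|^2$.

For small $\varepsilon$, (11) gives $x$ such that $2\phi(x(t))\ge\phi(s_1)+\phi(s_2)$ almost everywhere on $[0,\varepsilon]$ and
$$\frac1\varepsilon\int_0^\varepsilon|x(t)-s|^2dt\le\kappa^2\varepsilon|s_1-s_2|^4 .$$
So there are points $s'$ arbitrarily near $s$ with $2\phi(s')\ge\phi(s_1)+\phi(s_2)$. By continuity, $\phi$ is concave. □

For these pointwise constraints there are thus only two possibilities. Either $\phi$ is concave, or a duality gap occurs for an open and dense set of objectives in $\mathcal O$.

## 7 Conclusions

For well-posed smooth objectives on closed and bounded subsets of a Hilbert space, stable linear separation is equivalent to the stable absence of mountain passes at the lowest level. For continuous equations, and for continuous inequalities with a solid cone and a Slater point, it is locally equivalent to convexity in $C^{1,1}$ coordinates.

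The change of variables obtained here is local. For general set-valued constraints, or for inequality cones with empty interior, the local conclusion is paraconvexity, and Example 5.1 shows that convexifying coordinates need not exist without further assumptions. The results concern separation in the form (5) and do not assert that the dual supremum is attained. It remains open which cones with empty interior allow the solid cone in Theorem 5.1 to be replaced by a quasi-interior assumption.
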